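\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nh}{\hat n}
\newcommand{\Cc}{\mathsf{C}}
\newcommand{\Ct}{\widetilde{\mathsf{C}}}
\newcommand{\Br}{\mathsf{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\SWAP}{\mathrm{SWAP}}

\title{\textbf{One Arbitrarily Weak Kerr Mode with Delayed Feedback\\
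Is a Fault-Tolerant Quantum Computer}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Light in a lossy loop fades after a fixed number of round trips, and the Kerr
phase of a photon is usually far smaller than its chance of being lost. Both
facts appear to limit what a Kerr-feedback quantum reservoir can compute. We
prove that, in the time-bin model of such a reservoir, neither limit is
fundamental. The device is one Kerr mode in a fixed interferometer with a delay
line. Its only input is a stream of coherent pulses, and its only output is one
homodyne measurement at the end. There is an absolute threshold on the loss per
round trip below which, for \emph{every} nonzero Kerr strength, a fixed finite
alphabet of pulses makes the device run any quantum circuit with polylogarithmic
overhead (Theorem~\ref{thm:main}). A constant number of shots reads the answer.
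No squeezed input, switch, reset or intermediate measurement is used, and the
Fock space is not truncated. The mean homodyne signal is therefore BQP-hard to
predict. Unconditionally, a classical machine that tracks a loop of $\ell$ time
bins needs $2^{\ell^{\Omega(1)}}$ bits of memory. The main obstacle is that a
failed pulse can release more light than any pulse of the same design can
handle, so failures may feed one another. We stop this by arranging pulses of
four strengths in a space-time pattern that lets loss drain each failure. The
price of a weak Kerr element is a drive amplitude polynomial in its inverse
strength, and we show that with a much smaller amplitude the device is a linear
filter.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A reservoir computer is a fixed dynamical system that is steered only by its
input and observed through a simple readout. Gaussian optics already gives a
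universal class of approximators~\cite{nokkala}. Soh~\cite{soh} asked what is
gained by placing one Kerr element in a delayed feedback loop, and argued that
the loop reaches Volterra kernels of higher rank than a Gaussian reservoir of
fixed size. That work claims no advantage over classical reservoirs, and it
leaves open whether deep feedback gives an advantage that survives finite
measurement statistics. It also names two physical limits: loss caps the number
of useful round trips, and the single-photon Kerr-to-loss ratio sets the size of
the effect.

We ask what such a device can compute when loss, weak nonlinearity, bounded
input and finite sampling are all counted. The answer is that it can do whatever
a quantum computer can. Below an absolute loss threshold, a delay of
$m\,\mathrm{polylog}(mT)$ time bins suffices to run any circuit of $m$ qubits
and depth $T$. The Kerr-to-loss ratio may be as small as one likes, and the
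input alphabet does not depend on $m$ or $T$.

\paragraph{Why a weak Kerr element suffices for one gate.}
Displacing a Kerr mode by $\alpha$ creates a cubic term of strength $\chi\alpha$
and does not change the loss rate. A strong, suitably shaped pulse can therefore
apply a chosen gate to the lowest $M$ Fock levels before a photon is
lost~\cite{lingenfelter,yuan}. The delay line presents its time bins to this one
controllable mode in turn.

\paragraph{Why good gates are not enough.}
A pulse of fixed strength fails with a fixed probability, so a long computation
contains failures. A pulse designed for inputs of at most $M$ photons passes
through states of far more than $M$ photons. When it fails, nothing in its design
keeps that light out of the loop. The next pulses then receive inputs outside
their range, and they may fail and release more light. Raising $M$ does not help
by itself, because a stronger pulse is then needed. Threshold theorems for qubits
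do not cover this chain reaction.

\paragraph{Why loss breaks the circle.}
We use pulses of four grades, each built to tolerate the worst light that the
lower grades can sustain. Space-time is tiled by bricks, each brick uses one
grade, and bricks of equal grade never touch. Light from a failed strong brick
must cross weaker bricks, which cannot sustain it. Light from a failed weak brick
is within the range of its stronger neighbors, which keep working. The scheme
closes because the cost of a pulse is polynomial in its accuracy, while loss is
exponential in the width of a brick. Bricks of width $O(\log(1/\varepsilon))$
then fail with amplitude $\varepsilon^{\Omega(1)}$, and a concatenated code
corrects them.

\paragraph{The catch: the drive is large.}
The pulse amplitude is independent of the computation, but it grows polynomially
as the Kerr strength decreases. We optimize no constants, and the result is a
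statement about what the model permits rather than a design. The total loss of
the delay line must also stay below threshold as the line is lengthened.

\paragraph{Relation to prior work.}
The closest work is that of Gonz\'alez-Garc\'ia, Gorshkov, Cirac and
Trivedi~\cite{gonzalez}. For lossy bosonic lattices with a weak nonlinearity on
every site, they construct fast gates from time-dependent couplings and squeezing
drives. They suggest that these gates, combined with a quantum refrigerator, make
local observables BQP-hard at constant drive. Chabaud et al.~\cite{chabaud} point
out that noise-induced leakage to unbounded energies obstructs their own encoding
of BQP into bosons. We prove a threshold theorem of the suggested kind with this
leakage included, using one nonlinear mode, fixed couplings and a linear drive.

Existing treatments of leakage assume leakage-reduction
units~\cite{aliferisterhal}, or a supply of fresh GKP states together with
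measurements~\cite{matsuura}. Universal and fault-tolerant architectures with one
emitter and delay lines are known~\cite{pichler,bartlett,wan}; they use an
actively controlled atom or qubit and measure during the computation. Within
reservoir computing, Ehlers et al.~\cite{ehlers} prove universal approximation
for a delayed-feedback device in its linear limit and claim no quantum advantage.
Baumann et al.~\cite{baumann} obtain exponentially long memory of a classical bit
in noisy qubit reservoirs.

Several ingredients below are borrowed. The displaced blockade and its control by
a linear drive are from~\cite{lingenfelter,yuan}; we add a polynomial bound on the
cost. Using damping as a reset is the quantum refrigerator~\cite{benor}, which
Shtanko and Sharma~\cite{shtanko} extended to one dimension. The concatenated
scheme is that of Aharonov and Ben-Or~\cite{abo}, and the counting of coherent
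faults follows~\cite{agp}. The exponential-swap gate appears in~\cite{lau}, and
moment bounds for bosonic master equations in~\cite{gondolf}. The main new
ingredient is the graded arrangement of pulses (Proposition~\ref{prop:local}).

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:ideal} describes
the ideal dynamics that the pulses imitate. Section~\ref{sec:lemmas} gives the two
estimates on a physical step. Section~\ref{sec:bricks} confines failures, and
Section~\ref{sec:main} proves the threshold theorem. Section~\ref{sec:resources}
derives the separations and accounts for the resources.

\section{Setup and standing hypotheses}
\label{sec:setup}

\paragraph{Reservoir.}
The device is a balanced Mach--Zehnder interferometer with a Kerr mode in one
arm. One output returns to the input after one time step, and the other after
$\ell$ steps. We take the step as the unit of time and treat each time bin as one
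mode. There are $n=\ell+1$ circulating bins $b_0,\dots,b_{n-1}$, indexed modulo
$n$ and initially in the vacuum. At step $t=0,1,2,\dots$ the first beam splitter
forms the arm modes
\[
a=(b_t-b_{t+1})/\sqrt2,\qquad a'=(b_t+b_{t+1})/\sqrt2 .
\]
These evolve for $s\in[0,1]$ under
\begin{equation}
\dot\rho=-i\Big[\tfrac{\chi}{2}a^{\dagger2}a^2+u(s)a^\dagger+\bar u(s)a,\ \rho\Big]
+\kappa\mathcal D[a]\rho+\kappa\mathcal D[a']\rho ,
\label{eq:master}
\end{equation}
where $\mathcal D[a]\rho=a\rho a^\dagger-\frac12\{a^\dagger a,\rho\}$. The second
beam splitter undoes the first. Bin $b_{t+1}$ stays for step $t+1$. Bin $b_t$
enters the delay line, of transmissivity $e^{-\mu}$, and returns at step
$t+\ell$. We count that loss as part of step $t$, and we write
$N=a^\dagger a+a'^\dagger a'$ for the photon number of the two bins at a step.

This is the recombine--evolve--emit collision model of~\cite{soh} with balanced
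splitters. Its reset to a squeezed ancilla is replaced here by a coherent drive.

\paragraph{Rounds.}
Write $t=rn+j$ with $0\le j<n$, and call $r$ the \emph{round} and $j$ the
\emph{position} of the step. The steps form a directed graph with wires
$t\to t+1$ and $t\to t+\ell$. A wire changes the round by at most one and the
position by $\pm1$ modulo $n$. In each round a bin meets the interferometer twice
and the delay line once, so its loss exponent per round is
\[
\Lambda=2\kappa+\mu .
\]

\paragraph{Input and readout.}
A \emph{pulse} is a bounded, piecewise continuous function $u:[0,1]\to\mathbb C$.
Its amplitude is $\|u\|_\infty$. The input is a word of pulses, one per step.
After the evolution~\eqref{eq:master} of the last step, the quadrature
$X=a+a^\dagger$ is measured. The output is $\hat y=\langle X\rangle$, a single
readout feature of degree one.

\begin{hypothesis}[Fixed hardware]\label{H1}
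The parameters $\chi,\kappa,\mu$ and the beam splitters are the same at every
step. The input enters only through $u$.
\end{hypothesis}

\begin{hypothesis}[Loss below threshold]\label{H2}
$\kappa>0$, $\mu\ge0$ and $\Lambda\le\Lambda_0$, where $\Lambda_0\le10^{-2}$ is an
absolute constant fixed in Section~\ref{sec:main}.
\end{hypothesis}

\begin{hypothesis}[Nonzero Kerr]\label{H3}
$\chi\neq0$.
\end{hypothesis}

Put $\Gamma=2+|\chi|+|\chi|^{-1}+\kappa^{-1}$. The letter $C$ denotes absolute
constants, which may change from line to line.

\section{Ideal steps, cells, and the excess photon number}
\label{sec:ideal}

\paragraph{Ideal steps.}
An \emph{ideal step} applies a unitary $G$ to the mode $a$ and then the losses of
a step, with no Kerr term and no drive. We take $G$ from a fixed finite list:
\begin{itemize}[nosep]
\item the phase shifts $i^{k\,a^\dagger a}$, $k=0,1,2,3$;
\item the gate that multiplies the states of odd photon number by $i$;
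\item finitely many \emph{one-qubit gates}, which act on
$\operatorname{span}\{\ket0,\ket1\}$ and fix all higher levels.
\end{itemize}
At position $n-1$ we always take $G=I$.

\paragraph{Cells.}
Cell $i$ consists of the bins $b_{2i},b_{2i+1}$, or equivalently of the modes
\[
d_i=(b_{2i}-b_{2i+1})/\sqrt2,\qquad e_i=(b_{2i}+b_{2i+1})/\sqrt2 .
\]
If $n$ is odd, the last bin is idle. The \emph{qubit space} of a cell has $e_i$
empty and at most one photon in $d_i$. Let $P_i$ be its projector. The
\emph{excess} of the cell is
\[
E_i=e_i^\dagger e_i+d_i^\dagger d_i\,\one[d_i^\dagger d_i\ge2].
\]
It satisfies $I-P_i\le E_i\le N$, where $N$ is the photon number of the cell.

A \emph{layer} is a group of eight rounds. The step at position $2i$ in its first
round is the \emph{entry step} of cell $i$; there $a=d_i$. We view a layer as a
map from the inputs of its entry steps to those of the next layer.

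\begin{lemma}[Ideal layers]\label{lem:layer}
Partition the cells into blocks of one cell or two adjacent cells. Ideal steps
realize a layer that is a product over the blocks and acts on each block as
follows: chosen one-qubit gates on the $d_i$, independent loss on all modes, a
chosen gate $\SWAP$ or $\sqrt{\SWAP}$ on $d_i,d_{i+1}$ if the block has two cells,
and independent loss again. The loss exponent along each path through a block
lies in $[7\Lambda,9\Lambda]$. Moreover:
\begin{enumerate}[label=(\alph*),nosep]
\item the layer preserves the qubit spaces, where it is a qubit circuit with
amplitude damping on its wires;
\item in the Heisenberg picture it maps the total excess $E$ of a block to at most
$e^{-7\Lambda}E$. This remains true if a one-qubit gate is replaced by any
contraction $J=P_iJP_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The one-qubit gates are applied at the entry steps. Every step not mentioned
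below has $G=I$, and is therefore a product of two one-bin losses.

A phase shift multiplies the half-difference of two adjacent amplitudes by its
phase and keeps their mean. On the four bins of a block, the mode
$(d_i-d_{i+1})/\sqrt2$ has amplitudes proportional to $(1,-1,-1,1)$. In the next
three rounds apply the phase $-i$ to the last pair, then $-1$ to the middle pair,
and then $-i$ to the first pair and $i$ to the last:
\[
(1,-1,-1,1)\mapsto(1,-1,i,-i)\mapsto(1,i,-1,-i)\mapsto(1+i)(0,1,-1,0).
\]
The mode is now the Kerr mode of the middle pair. In the next round multiply its
odd levels by $-1$ or by $i$, and use the last three rounds to undo the phase
shifts. The parity of $(d_i-d_{i+1})/\sqrt2$ is the swap of $d_i$ and $d_{i+1}$.
Without loss, we have therefore applied $\SWAP$ or $\sqrt{\SWAP}$ on the whole
Fock space.

To include loss, give the step $(r,j)$ with $j<n-1$ the time
$\phi=r\Lambda+j\kappa$. Between consecutive such steps, a bin suffers loss with
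exponent equal to the increase of $\phi$. Thus all bins decay at unit rate in the
time $\phi$. Uniform loss commutes with passive linear optics, so the phase shifts
can be moved next to the middle gate. This gives the stated form. The exponent
along a path is $8\Lambda$ or $8\Lambda\pm2\kappa$, and (a) follows.

For (b), one-qubit gates commute with $E_i$, the swap commutes with
$E_i+E_{i+1}$, and $E_iJ=0$. Loss of transmissivity $\eta$ never raises a photon
number and multiplies its mean by $\eta$. It therefore maps $E_i$ to at most
$\eta E_i$.
\end{proof}

\section{Two lemmas on the physical step}
\label{sec:lemmas}

The first lemma describes a pulse on inputs within its range. The second holds
for every input.

\begin{lemma}[Pulse synthesis]\label{lem:pulse}
Assume Hypotheses~\ref{H1}--\ref{H3}. For every $G$ in the list, every $M\ge1$ and
every $\varepsilon\in(0,\frac12]$, there is a pulse of amplitude at most
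$(\Gamma M/\varepsilon)^C$ whose step, restricted to inputs with $N\le M$, is
within $\varepsilon$ of the ideal step in diamond norm.
\end{lemma}

The proof is in Appendix~\ref{app:pulse}.

Give every step its own environment and represent it by a Stinespring isometry.
Put $\vartheta=e^{-\kappa/4}$. We say that an operator $O$ placed at a step has
\emph{brightness} $B$ if
\begin{equation}
O^\dagger e^{\lambda N}O\le e^{\lambda B}\,e^{\vartheta\lambda N}
\qquad(0\le\lambda\le1).
\label{eq:bright}
\end{equation}
This property is kept if $O$ is preceded by a projector that commutes with $N$.

\begin{lemma}[Drainage]\label{lem:drain}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A physical step has brightness $16\|u\|_\infty^2/\kappa$. An ideal step has
brightness $1$, also when its one-qubit gate is replaced by a contraction
$J=P_iJP_i$.
\item Let each step $t$ carry an operator of brightness $B_t$. Insert the
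projector $\one[N>M_t]$ before each step $t$ of a set $\mathcal A$. Then the final
vector $\Psi$ satisfies
\[
\|\Psi\|^2\le\prod_{t\in\mathcal A}
\exp\Big[-(1-\vartheta)\Big(M_t-\sum_{k\ge1}(k+1)\vartheta^{k-1}B_{t,k}\Big)\Big],
\]
where $B_{t,k}$ bounds the brightness of the steps whose shortest directed path to
$t$ has length $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(a).} The Kerr term commutes with $N$. The generator $\mathcal L$
of~\eqref{eq:master} therefore gives
\[
\mathcal L^\dagger(e^{\lambda N})
=e^{\lambda N/2}\Big[-\kappa(1-e^{-\lambda})N
+2\sinh(\lambda/2)\,i(\bar ua-ua^\dagger)\Big]e^{\lambda N/2}.
\]
Use $i(\bar ua-ua^\dagger)\le\kappa N/8+8|u|^2/\kappa$, together with
$1-e^{-\lambda}\ge\lambda/2$ and $2\sinh(\lambda/2)\le2\lambda$. This gives
\begin{equation}
\mathcal L^\dagger(e^{\lambda N})\le
\lambda\big(-\kappa N/4+16|u|^2/\kappa\big)e^{\lambda N}.
\label{eq:lyap}
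\end{equation}
Gr\"onwall's inequality for $\langle e^{\lambda(s)N}\rangle$, with
$\lambda(s)=\lambda e^{-\kappa(1-s)/4}$, yields~\eqref{eq:bright}. Loss in the
delay line only lowers the left side. There is no domain problem: the same
computation holds with the drive cut off at any value of $N$, and the resulting
uniform moment bound lets the cutoff be removed.

For an ideal step, combine the case $u=0$ with
$G^\dagger e^{\lambda N}G\le e^\lambda e^{\lambda N}$, which also holds for $J$.

\emph{(b).} Define weights backward in time. Let $\sigma_t$ be the larger of
$\lambda_{t+1}$ and $\lambda_{t+\ell}$, with value $0$ beyond the end of the word,
and put
\[
\lambda_t=\vartheta\sigma_t+(1-\vartheta)\one[t\in\mathcal A]\in[0,1].
\]
Give each wire the weight $\lambda_t$ of the step $t$ that it enters. Let $W$ be
the exponential of the weighted photon number of the wires present at a given
time. By~\eqref{eq:bright}, step $t$ multiplies the unnormalized expectation of
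$W$ by at most $e^{\sigma_tB_t}$. If $t\in\mathcal A$ there is a further factor
$e^{-(1-\vartheta)M_t}$, because $\one[N>M]\le e^{(1-\vartheta)(N-M)}$. The
expectation is $1$ at the start and $\|\Psi\|^2$ at the end.

Unfolding the recursion along a maximizing path gives
\[
\sigma_{t'}\le(1-\vartheta)\sum_{t\in\mathcal A,\ t>t'}\vartheta^{\,k(t',t)-1},
\]
where $k(t',t)$ is the length of a shortest directed path. At most $k+1$ steps
$t'$ have $k(t',t)=k$, since then $t-t'=i+(k-i)\ell$ for some $0\le i\le k$.
Summing $\sigma_{t'}B_{t'}$ proves the claim.
\end{proof}

\section{Graded pulses confine failures}
\label{sec:bricks}

Fix any sequence of ideal layers. We now choose the pulses that imitate it.

\paragraph{Four grades.}
Let $\varepsilon>0$ be small, and put
$\Xi=\sum_{k\ge1}(k+1)\vartheta^{k/2-1}=O(\kappa^{-2})$ and $B^{(0)}=1$. For
$g=1,2,3,4$ in turn, set
\begin{equation}
M^{(g)}=\Big\lceil\Xi\,(B^{(g-1)}+1)+\frac{2\ln(1/\varepsilon)}{1-\vartheta}\Big\rceil .
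\label{eq:grades}
\end{equation}
The pulses of \emph{grade} $g$ are those of Lemma~\ref{lem:pulse} with range
$M^{(g)}$ and accuracy $\varepsilon^2/4$. Let $B^{(g)}$ be the maximum of
$B^{(g-1)}$ and their brightnesses. Four polynomials have been composed, so all
amplitudes and brightnesses are at most $(\Gamma/\varepsilon)^C$.

Let $R$ be the least multiple of $32$ such that
\begin{equation}
B^{(4)}\vartheta^{R/4}\le1,\qquad
RM^{(1)}e^{-\Lambda R/5}\le\varepsilon^2,\qquad R\ge R_0 .
\label{eq:R}
\end{equation}
Here $R_0\le C\Gamma$ is fixed in Section~\ref{sec:main}, independently of
$\varepsilon$. Then
\begin{equation}
R\le C\Gamma\ln(\Gamma/\varepsilon).
\label{eq:Rlog}
\end{equation}

\paragraph{Bricks.}
Assume $n\ge2R$. Cut the rounds into rows of height $R$. Cut the cycle of
positions into an even number of columns, of widths between $R$ and $2R$. A
\emph{brick} is the intersection of a row and a column. Assign the four grades to
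the four parity classes of (row, column), and let every step use the pulse of its
brick's grade.

Two bricks are neighbors if they share a side or a corner, and distances between
bricks refer to this graph. Neighbors have different grades. A path of fewer than
$R$ wires that ends in a brick lies within that brick and its neighbors.

\paragraph{Dilations.}
Let $U_t$ be the isometry of the ideal step, with a separate loss port for each
bin. By~\cite{ksw}, if two channels have diamond distance $\gamma$, the infimum of
the distances between their dilations is at most $\sqrt\gamma$. Dilations are
unique up to an isometry of the environment. After enlarging the environment, we
may therefore keep $U_t$ and choose a dilation $V_t$ of the physical step, on the
whole Fock space, such that
\begin{equation}
\big\|(V_t-U_t)\,\one[N\le M^{(g)}]\big\|\le\varepsilon
\qquad\text{at steps of grade }g.
\label{eq:close}
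\end{equation}

Let $\Psi$ be the final vector of bins and environments. To end exactly at the
inputs of a layer, we formally apply to the first bin of each cell $i\ge1$ the
loss that precedes its next entry step. We treat these last entry steps as
identities. This does not affect cell $0$.

\paragraph{Clean and faulty bricks.}
A brick has three \emph{plain versions}. The physical version uses the $V_t$. The
ideal version uses the $U_t$. The checked version uses the $U_t$ and inserts $P_i$
before every entry step. We extend the final vector linearly to formal
combinations of versions, and write
\[
\text{physical}=
\underbrace{\text{checked}}_{\text{clean}}
+\underbrace{(\text{ideal}-\text{checked})}_{\text{leaky}}
+\underbrace{(\text{physical}-\text{ideal})}_{\text{broken}} .
\]
This expands $\Psi$ as a sum over labelings of the bricks. Leaky and broken bricks
are called \emph{faulty}. For disjoint sets of bricks $\cF$ and $\cK$, let
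$\Psi(\cF,\cK)$ be the sum over the labelings in which all of $\cF$ are faulty and
all of $\cK$ are clean.

\begin{proposition}[Failures are local]\label{prop:local}
Assume Hypotheses~\ref{H1}--\ref{H3} and $4R^3\sqrt\varepsilon\le1$. Then
\[
\|\Psi(\cF,\cK)\|\le\delta^{|\cF|},\qquad
\delta=6^{121}\big(4R^3\sqrt\varepsilon\big)^{1/169}.
\]
The bound also holds if one-qubit gates in bricks of $\cK$ are replaced by
arbitrary contractions of the qubit space.
\end{proposition}

\begin{proof}
\emph{Roots.} Fix the labels of all bricks within distance $5$ of $\cF$. There are
at most $3^{121|\cF|}$ choices. The remaining bricks outside $\cK$ sum to their
physical versions.

Call a brick within distance $4$ of $\cF$ a \emph{root} if it is broken and has no
broken neighbor of higher grade, or if it is leaky and has no broken neighbor.
Every brick of $\cF$ is within distance $4$ of a root: move to a broken neighbor
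if necessary, and then climb through the grades at most three times. Choose a
maximal family of roots at pairwise distance at least $3$. Every brick of $\cF$ is
within distance $6$ of a chosen root, so there are $\nu\ge|\cF|/169$ chosen roots.

Write every other faulty brick as a difference of two plain versions. This gives
at most $2^{121|\cF|}$ terms. In each of them, a chosen broken root has physical
neighbors only of lower grade, and a chosen leaky root has no physical neighbor.
We now split each chosen root into at most $2R^3$ terms, each of them either
\emph{small} or an \emph{alarm}.

\emph{A broken root of grade $g$.} Telescope in time order. The brick becomes a
sum over its steps $t$, with ideal steps before $t$, the operator $V_t-U_t$ at
$t$, and physical steps afterwards. Write
\[
V_t-U_t=(V_t-U_t)\one[N\le M^{(g)}]+V_t\one[N>M^{(g)}]-U_t\one[N>M^{(g)}].
\]
The first term is small: its norm is at most $\varepsilon$ by~\eqref{eq:close}.
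The other two are alarms at level $M^{(g)}$. Every step with a directed path of
length $1\le k\le R/2$ to $t$ has brightness at most $B^{(g-1)}$.

\emph{A leaky root.} Telescope over the inserted projectors, so that one entry
step carries $I-P_i$. Follow the blocks that feed this cell backward through
$R/32$ layers. They form a cone whose base has at most $R/16+1$ cells. The cone,
and every step within $R/2$ wires of it, lies in the root and its neighbors. None
of these steps is physical. If the cone reaches the initial vacuum, the term
vanishes by Lemma~\ref{lem:layer}(b).

Otherwise resolve the identity at the base. Either all its cells have
$N\le M^{(1)}$, or there is a first cell with $N>M^{(1)}$. The latter terms are
alarms at level $M^{(1)}$, and the steps within $R/2$ wires of them have
brightness $B^{(0)}$. The former term is small. Indeed, the steps between blocks
are products of one-bin losses, so the cone has inputs only at its base. It can
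be executed as one operator at the start of the round of its base. By
Lemma~\ref{lem:layer}(b) and $I-P_i\le E_i\le N$, the squared norm of this
operator is at most
\[
(R/16+1)\,M^{(1)}e^{-7\Lambda R/32}\le\varepsilon^2 .
\]

\emph{Combining the roots.} Consider a term with $\nu_1$ small roots and $\nu_2$
alarms, where $\nu_1+\nu_2=\nu$. The small operators occupy disjoint parts of the
network, and all other operators are contractions. The norm of the term is
therefore at most $\varepsilon^{\nu_1}$.

For a second bound, separate each remaining $V_t-U_t$ into its two parts and apply
Lemma~\ref{lem:drain}(b) to the alarms. For $k>R/2$, the first condition
in~\eqref{eq:R} gives $\vartheta^{k-1}B^{(4)}\le\vartheta^{k/2-1}$. At an alarm of
level $M^{(g)}$, the sum in that lemma is thus at most $\Xi(B^{(g-1)}+1)$.
By~\eqref{eq:grades}, the norm is at most $2^{\nu_1}\varepsilon^{\nu_2}$.

The geometric mean of the two bounds is at most $(2\sqrt\varepsilon)^\nu$. The at
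most $(2R^3)^\nu$ terms from the roots therefore contribute at most
$(4R^3\sqrt\varepsilon)^{|\cF|/169}$. Multiplying by $6^{121|\cF|}$ completes the
proof.
\end{proof}

\begin{remark}[Why the parameters close]\label{rem:close}
By~\eqref{eq:Rlog}, $R$ is logarithmic in $1/\varepsilon$. For any absolute
constant $C'$, a choice $\varepsilon=\Gamma^{-C}$ therefore gives
$\delta\le(\Gamma R)^{-C'}$. This choice does not involve the delay or the length
of the word.
\end{remark}

\section{Main threshold theorem}
\label{sec:main}

We use the one-dimensional, measurement-free scheme of Aharonov and Ben-Or
\cite[Sections 7, 8 and 11 of the arXiv version]{abo}. We pad it with idle
operations so that all procedures have the same duration and the same width per
block. A \emph{location} is a gate, an idle operation or a reset to $\ket0$. A
reset moves the old qubit to the environment.

\begin{fact}[Aharonov and Ben-Or]\label{fact:abo}
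There are a finite universal set of gates on at most three adjacent qubits, a
quantum code correcting $q\ge1$ errors, and integers $w,h\ge2$ with the following
properties.

The level-$j$ simulation of a circuit on a line is again such a circuit. It
replaces each qubit by an interval of $w^j$ qubits, each time step by $h^j$ time
steps, and each location by a box of locations called a \emph{$j$-rectangle}. A
$j$-rectangle is a disjoint union of at most $A=3wh$ rectangles of level $j-1$.
Faulty locations may act by arbitrary linear maps. A $0$-rectangle is \emph{bad}
if it is faulty, and a $j$-rectangle is bad if it contains at least two bad
$(j-1)$-rectangles.

A set of qubits in a level-$j$ code block is \emph{sparse} if it is sparse in all
but $q$ sub-blocks; at level $0$ only the empty set is sparse. A vector
\emph{$j$-encodes} $\psi$ if it is a sum of terms, each consisting of the
level-$j$ encoding of $\psi$ with errors on sparse sets, tensored with a vector of
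the ancillas and the environment. Then:
\begin{enumerate}[label=(\alph*),nosep]
\item If no $j$-rectangle is bad, the simulation maps a $j$-encoding of the input
to a $j$-encoding of the ideal output. A reset rectangle needs no assumption on
its input.
\item An error-correction $j$-rectangle that is not bad maps every vector to a sum
of $j$-encodings.
\end{enumerate}
\end{fact}

From now on, a circuit $\Cc$ is a unitary circuit on a line over this gate set,
with input $\ket{0\cdots0}$. Let $z(\Cc)$ be the final expectation of $\sigma_x$
on its first qubit. Deciding whether $z(\Cc)\ge\frac13$ or $z(\Cc)\le-\frac13$ is
BQP-hard.

\begin{theorem}[Threshold for Kerr feedback]\label{thm:main}
There are absolute constants $\Lambda_0>0$ and $C$ such that the following holds
under Hypotheses~\ref{H1}--\ref{H3}. There is an alphabet of at most $C$ pulses,
of amplitude at most $\Gamma^C$, that depends only on $\chi,\kappa,\mu$. For every
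circuit $\Cc$ with $m$ qubits and depth $T$, and every delay
\[
\ell\ge m\Theta,\qquad \Theta=(\Gamma\log 2mT)^C,
\]
there is a word over this alphabet, of length at most $\ell T\Theta$, such that:
\begin{enumerate}[label=(\alph*)]
\item \textbf{(Linear readout.)} $|\hat y-z(\Cc)|\le\frac1{10}$.
\item \textbf{(Single shots.)} The sign of the homodyne outcome satisfies
$\big|\mathbb E\operatorname{sign}X-\sqrt{2/\pi}\,z(\Cc)\big|\le\frac1{10}$.
\item \textbf{(Stepwise encoding.)} The word is computable in time polynomial in
its length. Given $m,T,\ell$, it consists of a fixed header, one segment for each
time step of $\Cc$, and a fixed trailer. Each segment has a fixed length and
depends only on the index and the gates of its time step.
\end{enumerate}
\end{theorem}

\begin{proof}
The constants are chosen in this order: an absolute $p>0$; then absolute $L$ and
$\Lambda_0$; then $\varepsilon$, which depends on the device; and last the level
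$j_*$, which depends on $mT$.

\medskip\noindent
\emph{Step 1: a protected circuit with one bare output qubit.}
Let $\Ct$ be the level-$j_*$ simulation of an initial reset followed by $\Cc$,
with one further period of $h^{j_*}$ time steps. During that period the other
blocks undergo error correction, while the first block is decoded in stages
$j=j_*-1,\dots,0$. Stage $j$ acts on the first $w^{j+1}$ qubits. It applies
level-$j$ error correction to each sub-block. It then applies the level-$j$
simulation of a fixed circuit that corrects $q$ errors and decodes one code block
onto its first qubit. By padding $w$ and $h$, we may let stage $j\ge1$ last
$(h-1)h^j$ time steps and stage $0$ last $h$. These durations sum to $h^{j_*}$.

The \emph{top rectangles} are the $j_*$-rectangles and, for each $j$, the at most
$A$ rectangles of level $j$ in stage $j$. Suppose none of them is bad. At the
start of stage $j$, all but $q$ sub-blocks have sparse errors. By
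Fact~\ref{fact:abo}(b), error correction turns the errors on the exceptional
sub-blocks into sums of logical and sparse errors. By Fact~\ref{fact:abo}(a), the
decoder removes these at most $q$ logical errors.

By induction, the final vector encodes the ideal output state, with the first
qubit at level $0$ and the others at level $j_*$. Such vectors form a linear
subspace $\mathcal G$. Sparse errors can be corrected without touching the first
qubit, so
\begin{equation}
\langle\Phi,\sigma_x\Phi\rangle=z(\Cc)\,\|\Phi\|^2\qquad(\Phi\in\mathcal G).
\label{eq:good}
\end{equation}

\medskip\noindent
\emph{Step 2: placing $\Ct$ in the loop.}
Each gate of $\Ct$ is exactly a product of $\sqrt{\SWAP}$ gates and one-qubit
gates~\cite{loss}. This fixes the finite list of Section~\ref{sec:ideal}. Give
each qubit of $\Ct$ a \emph{site}, made of one data cell followed by $L$ store
cells. The first data cell is cell $0$. Give each time step $\tau$ layers, the
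first of them idle.

For a gate, swap the data qubits next to one another, apply the gate, and swap
them back. For a reset at time step $i$, exchange the data qubit with store qubit
number $i\bmod L$. Both procedures fit if $\tau\ge C_1L$, with $C_1$ absolute.

Read the swaps as crossings of wires. By Lemma~\ref{lem:layer}, a gate location
then consists of its ideal gates and at most $C_2$ damping segments, with $C_2$
absolute. Each segment has exponent at most $9\Lambda\tau$. The isometry of
damping with exponent $x$ is within $\sqrt x$ of $I\otimes\ket{\mathrm{vac}}$. Set
\[
\tau=\big\lfloor p^2/(9C_2^2\Lambda)\big\rfloor .
\]
The isometry of a gate location $v$ is then within $p$ of
$G_v\otimes\ket{\mathrm{vac}}$, where $G_v$ is its ideal gate.

The store qubit fetched by a reset is either still in its initial vacuum or has
been idle for the last $L-1$ time steps. That stretch of wire, followed by
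$\ket1\bra1$, has norm at most $e^{-7\Lambda\tau(L-1)/2}$. If $\tau\ge1$ then
$\Lambda\tau\ge p^2/(18C_2^2)$, so an absolute $L$ makes this norm at most $p$.
Now choose the absolute constant $\Lambda_0$ so that $\tau\ge C_1L$.

Put $R_0=8(L+3)\tau$. Convert the layers to pulses as in Section~\ref{sec:bricks},
and append one step with $u=0$ at position $0$ for the readout. This defines the
word, and (c) is immediate. Let $\Psi$ be the vector before the readout step.

\medskip\noindent
\emph{Step 3: two kinds of fault.}
The \emph{footprint} of a location consists of all steps that touch its sites
during its own time step, the $L$ preceding time steps, and the following layer.
It meets at most four bricks. Given a labeling, a location is \emph{damaged} if
its footprint meets a faulty brick.

In the footprint of an undamaged location, every layer begins with the projectors
$P_i$. So the wire picture of Step~2 is exact there, up to a fixed isometry on the
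environment of each block. We split every undamaged location into a \emph{sound}
part and an \emph{error} part.

For a reset, insert $\ket0\bra0$ or $\ket1\bra1$, respectively, on the data cell at
the end of its time step. For a gate, the sound part is
$G_v\otimes\ket{\mathrm{vac}}$ and the error part is the remainder. The sound part
can be written using only changes of one-qubit gates. For bit strings $x,x'$,
apply $\ket{0\cdots0}\bra x$ to the data at the start, omit the one-qubit gates,
and apply $\ket{x'}\bra{0\cdots0}$ at the end. In between, the data wires carry
vacuum and emit nothing. Summing with coefficients $\bra{x'}G_v\ket x$ gives the
sound part. Hence every error part is a combination of at most $65$ modifications
allowed in Proposition~\ref{prop:local}, with coefficients of modulus at most one.

A \emph{path} is a labeling together with a choice of sound or error part at each
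undamaged location. For a set $\cF$ of bricks and a set $I$ of locations, let
$\Psi[\cF,I]$ be the sum of the paths in which all of $\cF$ are faulty and all of
$I$ are undamaged and in error. It is zero if a footprint from $I$ meets $\cF$.
Otherwise, apply Proposition~\ref{prop:local} with $\cK$ the set of bricks that
meet these footprints. This bounds the norm by $65^{|I|}\delta^{|\cF|}$.

Alternatively, write each brick of $\cF$ as physical minus checked. The error
parts occupy disjoint stretches of wire and have norm at most $p$, and everything
else is a contraction. This bounds the norm by $2^{|\cF|}p^{|I|}$. The geometric
mean of the two bounds is
\begin{equation}
\|\Psi[\cF,I]\|\le\delta_1^{|\cF|}p_1^{|I|},\qquad
\delta_1=\sqrt{2\delta},\quad p_1=\sqrt{65p}.
\label{eq:joint}
\end{equation}

Each path is a linear combination of executions of $\Ct$ with faults only at its
damaged and erroneous locations. To see this, identify the final Fock space of
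each cell with its qubit tensored with an extra environment factor. The sound
locations are joined to the rest of the network only by qubit wires. Expand the
rest in the product basis of those wires and of the final qubits. In every term
the other locations act by rank-one maps, a sound reset acts by one of its Kraus
operators, and the coefficient is a vector of the environment. By Step~1, a path
with no bad top rectangle therefore lies in $\mathcal G$.

\medskip\noindent
\emph{Step 4: the bad paths have small total amplitude.}
Let $k$ be the least integer with $2^k\ge4R$, so that $A^k\le R^C$. The locations
that one brick can damage lie in at most eight $k$-rectangles: at most four on
either side of the seam between positions $n-1$ and $0$. At most $4A^k$ bricks can
damage a given $k$-rectangle. Put
$j_*=k+1+\lceil\log_2\log_2(m(T+2))\rceil$.

Let $\xi_\Br$ indicate that the brick $\Br$ is faulty. Let $\eta_v$ indicate that
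the location $v$ is undamaged and in error. On values in $\{0,1\}$, ``at least
one'' and ``at least two'' are the polynomials
\[
\mathrm{Or}(f_i)=1-\prod_i(1-f_i),\qquad
\mathrm{Two}(f_i)=\sum_{|S|\ge2}(-1)^{|S|}(|S|-1)\prod_{i\in S}f_i .
\]
Assign $\eta_v$ to the location $v$. Assign to each larger rectangle the
polynomial $\mathrm{Two}$ of the polynomials of its parts. At level $k$ only, take
in addition the $\mathrm{Or}$ with the $\xi_\Br$ of all bricks that can damage the
rectangle. Let $F$ be the $\mathrm{Or}$ of the polynomials of all top rectangles
and of the $\xi_\Br$ of the at most $8A^k$ bricks that can damage a stage $j<k$.
If $F=0$ on a path, then no top rectangle is bad.

Define the \emph{weight} of a polynomial by replacing its coefficients with their
moduli and setting $\eta_v=p_1$ and $\xi_\Br=\delta_1^{1/9}$. Weight is subadditive
and submultiplicative. The polynomial $F$ has degree at most one in each $\eta_v$
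and at most nine in each $\xi_\Br$. Expanding $F$ into monomials and
using~\eqref{eq:joint}, we see that the sum $\Psi_{\rm bad}$ of the paths with
$F=1$ has norm at most the weight of $F$.

If at most $A$ polynomials have weight at most $\beta\le1/A$, their $\mathrm{Two}$
has weight at most
\[
\sum_{i\ge2}\frac{(i-1)(A\beta)^i}{i!}\le(A\beta)^2 .
\]
Take $A^2p_1\le\frac12$. Then a $j$-rectangle with $j<k$ has weight at most
$2^{1-2^j}p_1$. By Remark~\ref{rem:close}, we may choose
$\varepsilon=\Gamma^{-C}$ so that $A^k\delta_1^{1/9}\le p_1/100$. A $k$-rectangle
then has weight at most $(1+p_1/2)e^{p_1/25}-1\le p_1$. Hence a $j$-rectangle with
$j\ge k$ has weight at most $2^{1-2^{j-k}}p_1$.

The decoding stages contribute total weight at most $4Ap_1$. The at most $m(T+2)$
rectangles of level $j_*$ contribute at most $p_1$, and so do the extra variables
$\xi_\Br$. Therefore
\[
\|\Psi_{\rm bad}\|\le e^{(4A+2)p_1}-1\le\tfrac1{100}
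\]
for a small absolute $p$. Since $\Psi-\Psi_{\rm bad}\in\mathcal G$,
equation~\eqref{eq:good} gives
\begin{equation}
|\langle\Psi,\sigma_x\Psi\rangle-z(\Cc)|\le\tfrac1{20}.
\label{eq:sx}
\end{equation}
Both $w^{j_*}$ and $h^{j_*}$ are at most $(\Gamma\log2mT)^C$. This gives the stated
delay and word length.

\medskip\noindent
\emph{Step 5: the readout.}
The operator $I-P_0$ annihilates every path in which the brick of the readout step
is clean. Hence $\|(I-P_0)\Psi\|\le\delta$. This does not yet control $\hat y$,
because $X$ is unbounded and a rare failure may be very bright.

The last, undriven step removes this difficulty, since Kerr evolution with loss
dephases bright light~\cite{milburn}. Write $\nh=a^\dagger a$. For $u=0$, the
adjoint of~\eqref{eq:master} sends $f(\nh)a$ to
\[
\big[\kappa\nh f(\nh-1)-(\kappa\nh+\tfrac\kappa2+i\chi\nh)f(\nh)\big]a .
\]
It follows that one step maps $a$ to $e^{-\kappa/2}\zeta^{\nh}a$, where
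\[
\zeta=e^{-\kappa}e^{-i\chi}+\int_0^1\kappa e^{-\kappa s}e^{-i\chi s}\,ds .
\]
This is the mean of $e^{-i\chi s}$ under a probability measure with density at
least $\kappa/e$ on $[0,1]$. Therefore
\[
1-|\zeta|^2\ge(\kappa/e)^2\int_0^1\!\!\int_0^1\big(1-\cos\chi(s-s')\big)\,ds\,ds'
\ge\Gamma^{-C}.
\]
Also $\|\zeta^{\nh}a\|^2=\sup_i(i+1)|\zeta|^{2i}\le(1-|\zeta|^2)^{-1}$. Thus
$\hat y=\langle\Psi,O\Psi\rangle$ for an operator $O$ with
$P_0OP_0=e^{-\kappa/2}\sigma_x$ and $\|O\|\le\Gamma^C$, where $C$ does not depend
on $\varepsilon$. By Remark~\ref{rem:close} we may also require
$\delta(\|O\|+1)\le\frac1{100}$. Then~\eqref{eq:sx} and $\kappa\le10^{-2}$ give (a).

On $\operatorname{span}\{\ket0,\ket1\}$, the compression of $\operatorname{sign}X$
is $\sqrt{2/\pi}\,\sigma_x$. The same argument with this bounded observable gives
(b).
\end{proof}

\begin{remark}[Earlier inputs]
The vacuum need not be prepared. After any earlier word over the alphabet,
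Lemma~\ref{lem:drain}(b) bounds the mean total photon number by $n\Gamma^C$. Each
undriven round reduces it by a factor $e^{-\kappa}$ or better. A washout of
$O(\kappa^{-1}\log(n\Gamma))$ undriven rounds therefore restores the vacuum to any
fixed accuracy.
\end{remark}

\section{Resource scaling: separations and their price}
\label{sec:resources}

\subsection{Advantage over classical reservoirs}

\begin{corollary}[Operational separation]\label{cor:sep}
Fix $\chi,\kappa,\mu$ satisfying Hypotheses~\ref{H1}--\ref{H3}, and the alphabet of
Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*)]
\item \textbf{(Time.)} Estimating $\hat y$ to within $\frac1{10}$, given the delay
and the word, is BQP-hard. The device decides every language in BQP with
polynomial delay, polynomial word length and an absolute number of shots.
\item \textbf{(Memory, unconditional.)} There is an absolute $c>0$ such that the
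following holds for all large $\ell$. Suppose a randomized classical machine reads
the word once and, whenever $|\hat y|\ge\frac12$, outputs the sign of $\hat y$ with
probability at least $\frac23$. Then it has at least $2^{\ell^c}$ bits of memory.
This already holds on a set of words whose signs the device determines with an
absolute number of shots.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is immediate from Theorem~\ref{thm:main}.

For (b) we use the partial matching problem of Gavinsky et al.~\cite{gavinsky}.
For size $K$ it is a two-party promise problem with a bounded-error one-way
quantum protocol of $O(\log K)$ qubits. Every bounded-error one-way classical
protocol needs $\Omega(\sqrt K)$ bits.

Repeat the quantum protocol a constant number of times and approximate it over our
gate set. This gives a circuit with $m=O(\log K)$, a fixed depth $T=K^{O(1)}$ and
$|z(\Cc)|\ge\frac34$, where the sign of $z(\Cc)$ is the answer. Its first part
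depends only on Alice's input and its second part only on Bob's. By
Theorem~\ref{thm:main}(c), the word splits in the same way. The memory of the
classical machine at the split is a one-way message, so it has $\Omega(\sqrt K)$
bits. The condition on the delay is met with $\log K=\ell^{c'}$, for an absolute
$c'>0$ and large $\ell$.
\end{proof}

A passive echo is lost after $O(1/\Lambda)$ round trips, and this is the cap on
depth estimated in~\cite{soh}. The driven loop computes for $2^{\ell^{\Omega(1)}}$
round trips at the same loss.

\subsection{The drive amplitude}

Theorem~\ref{thm:main} pays for weak Kerr strength with an amplitude polynomial in
$1/|\chi|$. Some power of $1/|\chi|$ is needed for any nonlinear behavior of the
output.

\begin{proposition}[Weak drives give a linear filter]\label{prop:linear}
Assume Hypotheses~\ref{H1} and~\ref{H2}, and let all pulses have amplitude at most
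$u_*$, where $u_*\ge1$. Let $\hat y_0$ be the output of the same word at $\chi=0$,
which is a linear functional of the pulses. Then, for every delay and every word,
\[
|\hat y-\hat y_0|\le C\,|\chi|\,u_*^3\,\kappa^{-6}.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:drain}(b) with one marked step. It shows that at the start of
each step, $N$ has an exponential tail of rate $1-\vartheta$ beyond
$Cu_*^2\kappa^{-3}$. By~\eqref{eq:lyap}, a bound of the same form holds during the
step. Hence at all times
\[
|\langle a^\dagger aa\rangle|\le\langle N^{3/2}\rangle\le Cu_*^3\kappa^{-9/2}.
\]
The equations for the mean amplitudes differ from those at $\chi=0$ only by the
source $-i\chi\langle a^\dagger aa\rangle$. At $\chi=0$ the bin amplitudes are
uncoupled and decay by $e^{-\Lambda/2}\le e^{-\kappa}$ per round. Each bin receives
the source twice per round. Summing the geometric series proves the bound.
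\end{proof}

\paragraph{The ledger.}
For a circuit of $m$ qubits and depth $T$ on a fixed device, the resources are as
follows.

\begin{center}
\begin{tabular}{ll}
\toprule
resource & requirement\\
\midrule
Kerr modes, homodyne detectors & one each\\
Kerr-to-loss ratio & any nonzero value\\
loss per round trip & below an absolute constant\\
pulse shapes, shots & absolute constants\\
pulse amplitude & $\Gamma^{O(1)}$, independent of $m$ and $T$\\
time bins in the delay line & $m\,\mathrm{polylog}(mT)$\\
round trips & $T\,\mathrm{polylog}(mT)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion}
\label{sec:discussion}

At $\chi=0$ the device is a linear filter. At every $\chi\neq0$, below one common
loss threshold, it is a universal quantum computer programmed through its input.
The Kerr-to-loss ratio decides how hard the device must be driven, but it does not
decide what the device can compute.

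Loss is used four times in the proof. It confines the light released by a failed
pulse, returns leaked cells to the qubit space, supplies fresh ancillas, and makes
the mean homodyne signal a bounded observable. This supports the view
of~\cite{soh} that loss is a resource in this architecture, through mechanisms
different from the one proposed there.

\paragraph{Scope.}
The theorem concerns the time-bin model~\eqref{eq:master}. It assumes one mode per
bin, equal loss in the two arms, and a single-mode Kerr Hamiltonian that stays
valid at large amplitude. Multimode effects~\cite{shapiro}, two-photon absorption
and dephasing are not included. The threshold is very small and the amplitude is
very large. The advantage is shown for designed input words, and we make no claim
about training on natural time series. The delay line holds $\ell$ modes, so the
economy is in nonlinear elements, controls and detectors.

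\paragraph{Open questions.}
(i) Proposition~\ref{prop:linear} and Theorem~\ref{thm:main} place the amplitude
needed at fixed loss between the orders $|\chi|^{-1/3}$ and $|\chi|^{-C}$. The true
exponent is unknown. (ii) We do not know whether some fixed level of loss makes
the loop classically simulable at every drive strength. (iii) It would be useful
to extend the theorem to a Kerr cavity that is coupled continuously to a
waveguide, where the interferometer no longer separates the time bins.

\appendix
\section{Proof of the pulse synthesis lemma}
\label{app:pulse}

The blockade operator, its commutator and the modulation $1+i\sqrt2\cos\Omega s$
are taken from~\cite{lingenfelter,yuan}. We need a bound that is polynomial in both
the range and the accuracy, with loss acting throughout.

The reference arm and the delay loss are the same in the physical and ideal steps,
so it suffices to treat the mode $a$. Let
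\[
\mathcal H_M=\operatorname{span}\{\ket0,\dots,\ket M\},\qquad
H_K=\tfrac\chi2\nh(\nh-1),\qquad Z=a^\dagger(\nh-M).
\]
The operators $Z$, $Z^\dagger$ and $a$ preserve $\mathcal H_M$. Below,
``polynomial'' means at most $(\Gamma M/\varepsilon)^C$. All estimates allow an
arbitrary reference system.

\paragraph{Control on $\mathcal H_M$.}
Call $\Delta\nh+fZ+\bar fZ^\dagger$, with $\Delta\in\mathbb R$ and
$f\in\mathbb C$, a basic Hamiltonian. Call a Hermitian operator $H$ of polynomial
norm \emph{cheap} if the following holds. For polynomial $|t|$, the unitary
$e^{-itH}$ is approximated up to a phase, to any inverse-polynomial accuracy, by
polynomially many exponentials of basic Hamiltonians with polynomial coefficients.

Scalars and basic Hamiltonians of polynomial size are cheap. Three operations
preserve cheapness:
\begin{itemize}[nosep]
\item real combinations of polynomially many terms with polynomial coefficients, by
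the Lie--Trotter formula;
\item the commutator $i[H,H']$, by the group-commutator formula;
\item conjugation by the exponential of a cheap operator.
\end{itemize}
We nest these operations only a bounded number of times, so the exponents stay
absolute.

Since $[Z^\dagger,Z]=3\nh^2-(4M+1)\nh+M^2$, the operator $\nh^2$ is cheap.
Conjugation by $\exp\big(i\pi j\,\nh(\nh-1)/M\big)$ multiplies the entry
$\ket{k+1}\bra k$ of $Z$ by $e^{2\pi ijk/M}$. These entries, for $0\le k<M$, have
modulus at least one. A discrete Fourier sum over $j$ therefore shows that
$f\ket{k+1}\bra k+\mathrm{h.c.}$ is cheap. Commutators then give
$\ket k\bra k-\ket{k+1}\bra{k+1}$. Hence all real diagonal operators and all
Hermitian operators on $\operatorname{span}\{\ket0,\ket1\}$ are cheap, provided
their norms are polynomial. This covers $H_K$ and a logarithm of every $G$ in the
list.

\paragraph{Adding the drift.}
Consider the effective equation
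\begin{equation}
\dot\rho=-i\big[H_K+\Delta(s)\nh+f(s)Z+\bar f(s)Z^\dagger,\rho\big]
+\kappa\mathcal D[a]\rho .
\label{eq:eff}
\end{equation}
It keeps states on $\mathcal H_M$, where its uncontrolled part has diamond norm at
most $D=C\Gamma M^2$. Divide $[0,1]$ into $S$ equal slots. At the start of each
slot run a control sequence for $e^{iH_K/S}$, preceded in the first slot by one
for $G$. Take these sequences with accuracy $S^{-2}$ and compress them into a time
$S^{-2}$.

Each slot then differs from pure loss for time $1/S$, preceded by $G$ in the first
slot, by $O(D^2/S^2)$. A polynomial $S$ makes the total error at most
$\varepsilon/2$. The controls $\Delta$ and $f$ are piecewise constant, with
polynomially many pieces and polynomial size.

\paragraph{Realization by a linear drive.}
Let $\alpha(s)$ be Lipschitz, with $\alpha(0)=\alpha(1)=0$. In the frame displaced
by $\alpha$, the dissipator of~\eqref{eq:master} is unchanged and the Hamiltonian
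is
\[
H_K+2\chi|\alpha|^2\nh
+\big[\chi\alpha\,a^\dagger\nh+\tfrac\chi2\alpha^2a^{\dagger2}+va^\dagger
+\mathrm{h.c.}\big],
\qquad v=u+\chi|\alpha|^2\alpha-i\dot\alpha-\tfrac{i\kappa}2\alpha .
\]
Define $u$ by requiring $v=-\chi M\alpha$. Put $\alpha=e^{-i\omega s}\beta$ with
$\omega\in2\pi\mathbb Z$, and pass to the frame rotating at $\omega$. Both changes
of frame are trivial at $s=0$ and $s=1$. The Hamiltonian becomes
\[
H(s)=H_K+(2\chi|\beta|^2-\omega)\nh
+\big[\chi\beta Z+\tfrac\chi2\beta^2a^{\dagger2}+\mathrm{h.c.}\big].
\]

On each constant piece of the controls take
\[
\beta=\frac f\chi\big(1+i\sqrt2\cos\Omega s\big)+\gamma e^{2i\Omega s},
\qquad 2\chi\big(2|f/\chi|^2+\gamma^2\big)=\omega+\Delta .
\]
One value of $\omega$, of polynomial size and with the sign of $\chi$, gives a
real $\gamma$ on all pieces. Over a period, $\chi\beta$, $\beta^2$ and
$2\chi|\beta|^2-\omega$ have the means $f$, $0$ and $\Delta$. Make $\beta$
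continuous, and zero at both ends, by linear interpolation over intervals of length
$1/\Omega$.

Let $Y(s)$ be the integral from $0$ to $s$ of $H$ minus the Hamiltonian
of~\eqref{eq:eff}. It is a combination of $\nh$, $Z$, $a^{\dagger2}$ and their
adjoints. Its coefficients are at most $\mathrm{poly}/\Omega$, where the polynomial
does not depend on $\Omega$. Let $\rho$ solve~\eqref{eq:eff}, and put
$\sigma=\rho-i[Y,\rho]$. If $\mathcal L_s$ is the exact generator in the new frame,
then
\[
\dot\sigma-\mathcal L_s\sigma=-i[Y,\dot\rho]+i\mathcal L_s\big([Y,\rho]\big).
\]
The right side is supported on $\mathcal H_{M+4}$ and has trace norm at most
$\mathrm{poly}/\Omega$. The same bound holds for $\sigma-\rho$. The exact evolution
contracts the trace norm, so by Duhamel's formula the exact final state is within
$\mathrm{poly}/\Omega$ of $\rho(1)$. A polynomial $\Omega$ makes this at most
$\varepsilon/2$, and $\|u\|_\infty$ is then polynomial. \qed

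\end{document}
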